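# Sharp Condition Number Thresholds for Smoothing Max-Type Nonsmooth Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine when the convergence guarantee of a smoothing Fischer-Burmeister method, such as the conjugate gradient method of Chu, Du and Su, yields a solution. The mapping is strongly monotone, and each component is a maximum of at most $N$ smooth functions. For symmetric convex smoothings of the maximum, limits of approximate stationary points solve the problem whenever the sector condition number is at most

$$\kappa_2=7+4\sqrt3,\qquad \kappa_3=5+2\sqrt6,\qquad \kappa_N=3+2\sqrt2+\frac{2+2\sqrt2}{N-2}\quad(N\ge4).$$

These are the best dimension-free constants. Above $\kappa_N$, every smoothing obtained by scaling a fixed convex function has, for some problem, local minimizers converging to a non-solution. For the entropy smoothing with $N$ unrestricted, the exact threshold is $3+2\sqrt2$ in every dimension $n\ge2$.

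**Keywords:** smoothing Fischer-Burmeister function; nonsmooth complementarity problems; entropy function; condition number; spurious local minimizers

## 1. Introduction

We study the complementarity problem

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0 \tag{1}$$

for a mapping $F:R^n\to R^n$ of the form

$$F_i(x)=\max\{f_{i1}(x),\dots,f_{iN_i}(x)\},\qquad N_i\le N, \tag{2}$$

where $N\ge2$ and the *pieces* $f_{ij}$ are continuously differentiable. Chu, Du and Su [1] proposed a smoothing conjugate gradient method for Problem (1) with a locally Lipschitz $F$, and all their test mappings can be written in the form (2). Their theorem gives a subsequence along which the gradient of the smoothed merit function tends to zero. It does not say that a solution is found, and they leave the choice of better smoothing functions open. We ask how far their conclusion can be strengthened, and whether another smoothing function would help.

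Stationary points of the Fischer-Burmeister merit function are solutions when $F$ is smooth and monotone, or a smooth $P_0$ function (see [2,3]). The same holds for Clarke stationary points when $F$ is locally Lipschitz and monotone (see [4]). These results do not cover the smoothed problem. When the components are smoothed separately, each row of a limiting Jacobian is a generalized gradient of its own component (see [5–7]), but the whole matrix need not lie in the generalized Jacobian of $F$. For definable, uniformly Lipschitz smoothings, the limiting gradients form a conservative field [8], which may have extra critical points. Work on the entropy smoothing of vertical complementarity problems avoids the difficulty by imposing a $P_0$-type condition on every selection of rows (such as [9,10]).

Our approach is to compute how much smoothing can increase a Euclidean Lipschitz constant. In the maximum norm there is no increase, a fact familiar from dynamic programming (see [11]). In the Euclidean norm, a row-by-row estimate gives the factor $\sqrt n$. We show that the best dimension-free factor is

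$$c_2=\frac2{\sqrt3},\qquad c_3=\sqrt{\frac32},\qquad c_N=\frac{1+\sqrt2\,(N-2)}{N-1}\quad(N\ge4). \tag{3}$$

This bound holds for every smoothing parameter when the pieces are affine, and in the limit otherwise. The thresholds in the abstract are $\kappa_N=(c_N+1)/(c_N-1)$. To our knowledge, these constants are new.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Conditioning is measured by the sector inequality (see [12,13]).

**Definition 1.** $F$ has *sector condition number* at most $\kappa\ge1$ if, for some $\ell>0$ and all $x,y$,

$$\big(F(x)-F(y)-\ell(x-y)\big)^T\big(\kappa\ell(x-y)-F(x)+F(y)\big)\ge0 .$$

Completing the square shows that this is equivalent to the existence of $\gamma>0$ such that

$$x\mapsto F(x)-\gamma x\ \text{ is }\rho\gamma\text{-Lipschitz},\qquad \rho=\frac{\kappa-1}{\kappa+1}. \tag{4}$$

Such an $F$ is strongly monotone, so Problem (1) has exactly one solution. Every strongly monotone Lipschitz mapping has a finite sector condition number, and for gradient mappings it is the usual condition number [12].

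**Definition 2** (see [14]). A *smooth maximum* on $R^N$ is a convex, continuously differentiable function $S$ with $\lim_{T\to+\infty}S(Tt)/T=\max_jt_j$ for all $t\in R^N$. It is *symmetric* if it is invariant under permutations of the coordinates.

Given smooth maxima $S_i$ on $R^{N_i}$ and a width $\varepsilon=\varepsilon(\mu)>0$ that tends to zero with $\mu$, put

$$\tilde F_i(x,\mu)=\varepsilon\,S_i\big(f_{i1}(x)/\varepsilon,\dots,f_{iN_i}(x)/\varepsilon\big).$$

Both smoothings used in [1] have this form. The entropy smoothing is $S(t)=\ln\sum_je^{t_j}$ with $\varepsilon=\mu$. The square root smoothing $\sqrt{f^2+\mu}$ of $|f|=\max\{f,-f\}$ comes from $S(t)=\frac12(t_1+t_2)+\sqrt{\frac14(t_1-t_2)^2+1}$ with $\varepsilon=\sqrt\mu$.

Let

$$\varphi_\mu(a,b)=\sqrt{a^2+b^2+\mu}-a-b,\qquad \psi_\mu=\tfrac12\varphi_\mu^2,\qquad \Psi_\mu(x)=\sum_{i=1}^n\psi_\mu\big(x_i,\tilde F_i(x,\mu)\big).$$

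Here $\varphi_0(a,b)=0$ exactly when $a\ge0$, $b\ge0$ and $ab=0$. Also, $\nabla\psi_\mu(a,b)$ is jointly continuous in $(a,b,\mu)$ for $\mu\ge0$. After passing to a subsequence and relabeling, the conclusion of [1, Theorem 1] reads

$$\mu_k\to0,\qquad \nabla\Psi_{\mu_k}(x_k)\to0. \tag{5}$$

In Section 2, we prove that (5) leads to the solution when $\kappa\le\kappa_N$, and we construct counterexamples for every $\kappa>\kappa_N$. Section 3 contains numerical values and small examples.

## 2. The Condition Number Thresholds and their Sharpness

A piece is *active* at a point if it attains the maximum there. We call the partial derivatives of a smooth maximum its *weights*. The positive results use the following assumption, which both smoothings of [1] satisfy.

**Assumption 1.** Each $S_i$ is a symmetric smooth maximum.

We first record some standard facts.

**Lemma 1.** Let $S$ be a smooth maximum.

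(i) The weights are nonnegative and sum to one. In particular, adding a constant to all arguments adds that constant to $S$.

(ii) If $t^k\to t$ and $\varepsilon_k\to0^+$, then $\partial_jS(t^k/\varepsilon_k)\to0$ whenever $t_j<\max_lt_l$.

(iii) If $S$ is symmetric, every largest argument has a largest weight.

**Proof** Divide $S(Tv)\ge S(t)+\nabla S(t)^T(Tv-t)$ by $T$ and let $T\to\infty$. This gives $\nabla S(t)^Tv\le\max_jv_j$ for all $v$, which proves (i).

By (i), $S$ is Lipschitz, so $\varepsilon_kS(t^k/\varepsilon_k)\to\max_jt_j$. Convexity gives

$$\nabla S(t^k/\varepsilon_k)^Tt^k\ge\varepsilon_kS(t^k/\varepsilon_k)-\varepsilon_kS(0),$$

and (ii) follows.

For (iii), apply the monotonicity of $\nabla S$ to $t$ and the vector obtained by exchanging $t_i$ and $t_j$. We get $(\partial_iS(t)-\partial_jS(t))(t_i-t_j)\ge0$. Equal arguments have equal weights by symmetry. $\square$

Define

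$$(\alpha,\beta)=\Big(\frac{N-1}{N+1},\frac2{N+1}\Big)\quad(N=2,3),\qquad (\alpha,\beta)=\frac{c_N}{N-1}\Big(\frac{N-2}{\sqrt2},\,1\Big)\quad(N\ge4).$$

In all cases $2\alpha+\beta=c_N^2$.

**Lemma 2.** Let $v_1,\dots,v_k$ be real numbers with $k\le N$, and let $a=\min_jv_j$, $b=\max_jv_j$ and $u=v_1$. If $\lambda$ is a probability vector with $\lambda_1=\max_j\lambda_j$, then

$$\Big(\sum_j\lambda_jv_j\Big)^2\le\alpha a^2+\beta u^2+\alpha b^2. \tag{6}$$

**Proof** We need the relations

$$\alpha+\beta\ge1,\qquad \alpha\ge\frac{N-1}{N+1},\qquad\text{and, for }N\ge3,\quad \frac1\beta+\frac{(N-2)^2}{\alpha}=(N-1)^2. \tag{7}$$

They are immediate for $N=2,3$. For $N\ge4$, put $\nu=N-2\ge2$. Then $\alpha+\beta=(1+3\nu/\sqrt2+\nu^2)/(\nu+1)^2\ge1$. The second relation is equivalent to $\nu(\nu+3)\ge\sqrt2(3\nu+1)$. This holds at $\nu=2$, and the difference of the two sides increases for $\nu\ge2$. The third relation follows from (3).

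Order the indices so that $\lambda_1\ge\dots\ge\lambda_k$. Then $\lambda$ is a convex combination of the uniform distributions on the sets $\{1,\dots,r\}$. By convexity of the square, it suffices to bound $M^2$, where $M=(v_1+\dots+v_r)/r$. Replacing $v$ by $-v$ leaves the right side of (6) unchanged, so we may assume $M\ge0$.

Suppose that $r=N$ and $u=a$. Then $M\le(u+(N-1)b)/N$. The Cauchy-Schwarz inequality and (7) give

$$M^2\le\frac1{N^2}\Big(\frac1{\alpha+\beta}+\frac{(N-1)^2}{\alpha}\Big)\big((\alpha+\beta)u^2+\alpha b^2\big)\le\alpha a^2+\beta u^2+\alpha b^2 .$$

In every other case,

$$0\le M\le\frac{u+(N-2)b}{N-1}.$$

This is clear if $r\le N-1$. If $r=N$ and $u\ne a$, we first delete a smallest term, which does not decrease the mean. For $N\ge3$, the Cauchy-Schwarz inequality and (7) now give $M^2\le\beta u^2+\alpha b^2$. For $N=2$, the same bound follows from $0\le M\le u\le b$ and $\alpha+\beta=1$. $\square$

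**Lemma 3.** Suppose that Assumption 1 holds, and let $E$ be an $L$-Lipschitz mapping of the form (2). If $x_k\to\bar x$ and $\mu_k\to0$, then every cluster point $J$ of the Jacobians $\nabla\tilde E(x_k,\mu_k)$ satisfies $\|J\|\le c_NL$. If the pieces are affine, then $\|\nabla\tilde E(x,\mu)\|\le c_NL$ for all $x$ and all $\mu>0$.

**Proof** Fix a unit vector $d$, denote the pieces of $E$ by $f_{ij}$, and put $v_{ij}=\nabla f_{ij}(\bar x)^Td$. The directional derivative $E_i'(x_k;d)$ equals $\nabla f_{ij(i)}(x_k)^Td$ for some index $j(i)$ active at $x_k$. Pass to a subsequence on which the Jacobians tend to $J$, each $j(i)$ is constant, and the weights converge to numbers $\lambda_{ij}$. Then

$$(Jd)_i=\sum_j\lambda_{ij}v_{ij}.$$

By Lemma 1, only pieces active at $\bar x$ contribute, and $j(i)$ is such a piece with the largest weight.

Apply Lemma 2 to the pieces of $E_i$ active at $\bar x$, with $j(i)$ as the first index. The resulting numbers $a_i,u_i,b_i$ form the vectors

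$$a=-E'(\bar x;-d),\qquad u=\lim_kE'(x_k;d),\qquad b=E'(\bar x;d).$$

Each has norm at most $L$. Summing (6) over $i$ gives $\|Jd\|^2\le(2\alpha+\beta)L^2=c_N^2L^2$.

For affine pieces, apply Lemma 2 to all the pieces, with the weights at $(x,\mu)$. The three vectors are then $-\lim_{T\to\infty}E(-Td)/T$, $E'(x;d)$ and $\lim_{T\to\infty}E(Td)/T$. Again each has norm at most $L$. $\square$

**Theorem 1.** Suppose that Assumption 1 holds and that $F$ has the form (2), with sector condition number at most $\kappa_N$. Then every cluster point of a sequence satisfying (5) is the solution of Problem (1). If the pieces are affine, then $\tilde F(\cdot,\mu)$ is also monotone for every $\mu>0$.

**Proof** By (4), $E(x)=F(x)-\gamma x$ is $(\gamma/c_N)$-Lipschitz for some $\gamma>0$. Lemma 1(i) gives $\tilde F(x,\mu)=\gamma x+\tilde E(x,\mu)$. Pass to a subsequence with $x_k\to\bar x$ and $\nabla\tilde F(x_k,\mu_k)\to J$. Lemma 3 gives $\|J-\gamma I\|\le\gamma$, so $w^TJw\ge0$ for all $w$. For affine pieces this applies to every $\nabla\tilde F(x,\mu)$, which proves the second assertion.

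We finish by the classical argument of [2]. Put $(\xi_i,w_i)=\nabla\psi_0(\bar x_i,F_i(\bar x))$. From (5) we obtain $\xi+J^Tw=0$, and hence $\sum_i\xi_iw_i\le0$. If $\varphi_0$ vanishes at $(a,b)=(\bar x_i,F_i(\bar x))$, then $\xi_iw_i=0$. Otherwise

$$\xi_iw_i=\varphi_0(a,b)^2\Big(1-\frac a{\sqrt{a^2+b^2}}\Big)\Big(1-\frac b{\sqrt{a^2+b^2}}\Big)>0 .$$

Therefore $\varphi_0(\bar x_i,F_i(\bar x))=0$ for all $i$. $\square$

We now turn to sharpness. A hat denotes smoothing with $\varepsilon=1$. A continuous function $h$ on a Euclidean space has a *well* if $\inf_Uh<\min_{\partial U}h$ for some nonempty bounded open set $U$. This property survives perturbations that are uniformly small on $\bar U$.

**Lemma 4.** There is a constant $D_0>0$ with the following property. Let $V$ be a subspace of $R^n$, and let $w\in V$ be a unit vector. Let each component of $E:R^n\to R^n$ be a maximum of linear forms whose gradients lie in $V$. Suppose that, for some $D\in(0,D_0)$, the function

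$$h_D(z)=(1+D)\,w^Tz+w^T\hat E(z),\qquad z\in V,$$

has a well in $V$. Then there are $\bar x,q\in R^n$ such that, for

$$F(x)=q+(x-\bar x)+E(x-\bar x), \tag{8}$$

the point $\bar x$ does not solve Problem (1), and $\Psi_\mu$ has a local minimizer $x_\mu$ for every small $\mu$, with $x_\mu\to\bar x$ as $\mu\to0$. In particular, this conclusion holds if $h_0$ has a well.

**Proof** At $(a,b)=r(\cos\omega,\sin\omega)$ with $r>0$, we have

$$\nabla\psi_0(a,b)=r(\cos\omega+\sin\omega-1)\,(1-\cos\omega,\ 1-\sin\omega).$$

The second derivative $(\partial_a+\partial_b)^2\psi_0$ depends only on $\omega$ and equals $1$ at $\omega=0$. Fix a small interval around $0$ on which it is positive and on which $\cos\omega+\sin\omega-1$ has the sign of $\omega$. For some $D_0>0$, the ratio $(1-\cos\omega)/(1-\sin\omega)$ takes every value in $(0,D_0)$ on each half of this interval.

If $w_i\ne0$, choose $\omega$ with the sign of $w_i$ and with ratio $D$. Then choose $r$ so that the resulting point $(\bar x_i,q_i)$ satisfies

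$$\nabla\psi_0(\bar x_i,q_i)=(Dw_i,\,w_i).$$

If $w_i=0$, the point $(\bar x_i,q_i)=(1,0)$ satisfies the same equation. Since $\bar x>0$ and $F(\bar x)=q\ne0$, the point $\bar x$ is not a solution.

For $y\in V^\perp$ and $z\in V$, Lemma 1(i) gives $\tilde F(\bar x+y+\varepsilon z,\mu)=q+y+\varepsilon(z+\hat E(z))$. Define $H_\mu$ by

$$\Psi_\mu(\bar x+y+\varepsilon z)=\Theta_\mu(y)+\varepsilon H_\mu(y,z),\qquad \Theta_\mu(y)=\sum_i\psi_\mu(\bar x_i+y_i,\,q_i+y_i). \tag{9}$$

By the mean value theorem, $H_\mu$ converges uniformly on compact sets to

$$H_0(y,z)=\sum_i\nabla\psi_0(\bar x_i+y_i,\,q_i+y_i)^T\big(z_i,\ z_i+\hat E_i(z)\big),$$

and $H_0(0,z)=h_D(z)$.

The gradient of $\Theta_0$ at $0$ is $(1+D)w\in V$, and its Hessian there is diagonal and positive definite. So $0$ is the unique minimizer of $\Theta_0$ on a small closed ball $Y\subset V^\perp$ centered at $0$. Let $U$ be a well of $h_D$. After shrinking $Y$, the set $U$ is a well of $H_\mu(y,\cdot)$ for all $y\in Y$ and all small $\mu$.

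Let $(y_\mu,z_\mu)$ minimize (9) over $Y\times\bar U$. Then $z_\mu\in U$. Also $y_\mu\to0$, because (9) converges uniformly to $\Theta_0(y)$. Thus $x_\mu=\bar x+y_\mu+\varepsilon z_\mu$ is a local minimizer of $\Psi_\mu$ in $R^n$ for small $\mu$, and $x_\mu\to\bar x$. $\square$

For a mapping $G:R^2\to R^k$ with components

$$G_i(s,t)=\max_{1\le j\le N}(v_{ij}s+\tau_{ij}t),$$

a *slope vector* at $(s,t)$ is any vector $(v_{ij(i)})_{i=1}^k$ in which each $j(i)$ is active at $(s,t)$. A bound on the norms of the slope vectors at all nonzero points is a Lipschitz bound for $G$ in the variable $s$. We allow repeated pieces for now and remove them in the proof of Theorem 2.

**Lemma 5.** Let $S$ be any smooth maximum on $R^N$, used in every component, and let $0<c<c_N$. There is a mapping $G$ as above such that:

(i) every slope vector at every nonzero point has norm at most $1$;

(ii) $\|\partial_s\hat G(0,1)\|>c$;

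(iii) for each $i$, the points $(v_{ij},\tau_{ij})$, $j=1,\dots,N$, lie on a circle.

**Proof** We first build a block $B$ that satisfies (ii) and (iii), and satisfies (i) at the four points $(\pm1,0)$ and $(0,\pm1)$.

*The case $N=2,3$.* Let $d=1/(N+1)$, let $K$ be a large integer, and put $\sigma=s+K^{1/4}t$. The block has one component

$$\max\{\sqrt{1-d^2}\,\sigma,\,0,\dots,0\}$$

and $K$ components equal to

$$\max\{-d\sigma/\sqrt K,\,-\sigma/\sqrt K,\dots,-\sigma/\sqrt K\}.$$

In the latter, the piece $-d\sigma/\sqrt K$ is placed at an index $j$ with $\partial_jS(0)\le1/N$.

Every slope vector has norm $1$ when $\sigma\ne0$, which includes the four points. Consider the point $(0,1)$ and let $K\to\infty$. The weight of the nonzero piece of the first component tends to $1$, and the arguments of $S$ in the other components tend to $0$. Hence

$$\lim_{K\to\infty}\|\partial_s\hat B(0,1)\|^2\ge1-d^2+\Big(\frac{d+N-1}{N}\Big)^2=\frac{2N}{N+1}=c_N^2 .$$

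*The case $N\ge4$.* For $T,\eta>0$, let

$$P(s,t)=\max\{s/\sqrt2+\eta t,\ s,\dots,s,\ -Tt\},\qquad B(s,t)=\big(P(s,t),P(-s,t)\big),$$

with $N-2$ copies of $s$. The piece $-Tt$ has index $N$. The piece $s/\sqrt2+\eta t$ is placed at an index $j<N$ with $\partial_jS(0,\dots,0,-T)\le1/(N-1)$.

The slope vectors at $(1,0)$, $(-1,0)$, $(0,1)$ and $(0,-1)$ are, respectively,

$$(1,0),\qquad(0,-1),\qquad(1,-1)/\sqrt2,\qquad(0,0).$$

If $\lambda$ is the weight vector of $P$ at $(0,1)$, then

$$\|\partial_s\hat B(0,1)\|=\sqrt2\,(1-\lambda_N)-(\sqrt2-1)\lambda_j .$$

Since $c_N=\sqrt2-(\sqrt2-1)/(N-1)$, Lemma 1(ii) shows that this exceeds $c$ when $T$ is large and then $\eta$ is small.

In both cases, each component has two distinct coefficient pairs or three noncollinear ones, so (iii) holds.

*Separation of scales.* Active sets are constant along rays, and near any point they are contained in the active sets at that point. Hence there is $\Lambda>1$ such that $B$ satisfies (i) at every nonzero point outside

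$$\mathcal X=\{(s,t):t\ne0,\ \Lambda^{-1}\le|s/t|\le\Lambda\}.$$

Let $C$ bound the squared norms of all slope vectors of $B$, and fix an integer $Q>\Lambda^2$. For $l=1,\dots,M$, include in $G$ exactly $Q^{2l}$ copies of

$$B\Big(\frac{Q^{-l}s}{\sqrt{M+C}},\ t\Big).$$

At a nonzero point $(s,t)$, the argument of $B$ lies in $\mathcal X$ for at most one $l$. That value of $l$ contributes at most $C/(M+C)$ to the squared norm of a slope vector. Every other value contributes at most $1/(M+C)$. This proves (i). Property (iii) is retained, and

$$\|\partial_s\hat G(0,1)\|^2=\frac M{M+C}\,\|\partial_s\hat B(0,1)\|^2>c^2$$

for large $M$. $\square$

A piece is *essential* if it is the only active piece of its component on some nonempty open set.

**Theorem 2.** Let $N\ge2$ and $\kappa>\kappa_N$. Let $S$ be any smooth maximum on $R^N$, symmetric or not, used in every component. Then there are a dimension $n$ and a mapping $F:R^n\to R^n$ such that:

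(i) each $F_i$ is a maximum of $N$ essential affine pieces;

(ii) $F$ has sector condition number at most $\kappa$;

(iii) for every small $\mu$, $\Psi_\mu$ has a local minimizer $x_\mu$, and as $\mu\to0$ these points converge to a point that does not solve Problem (1).

In particular, (5) holds along a sequence converging to a non-solution.

**Proof** The number $\rho$ in (4) satisfies $1/c_N<\rho<1$. Choose $r\in(1/c_N,\rho)$. Apply Lemma 5 with $c=1/r$ and replace $s$ by $rs$. We obtain $G$ whose slope vectors at nonzero points have norm at most $r$, while $g=\partial_s\hat G(0,1)$ has norm greater than $1$. Choose $\theta\in(0,1)$ with $\theta\|g\|>1$, and put

$$h^*(s,t)=s-\theta\,g^T\hat G(s,t)/\|g\| .$$

Then $\partial_sh^*(0,1)<0$. Since $G(1,0)$ is a slope vector,

$$\lim_{s\to+\infty}h^*(s,1)/s=1-\theta\,g^TG(1,0)/\|g\|\ge1-r>0 .$$

Hence there are $0<s_*<s_1$ and $\eta>0$ such that

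$$h^*(s_*,1)<h^*(s,t)\qquad\text{for }s\in\{0,s_1\},\ |t-1|\le\eta. \tag{10}$$

Next we confine the variable $t$. By convexity and Lemma 1, the function $t\mapsto\partial_1S(t,0,\dots,0)$ is continuous and nondecreasing, with limits $0$ and $1$. It takes all but countably many values in $(0,1)$ exactly once. Choose such a value $p$, attained at some $t_0\ne0$. The smoothing of

$$A(t)=\max\{(1-p)t_0t,\,-pt_0t,\dots,-pt_0t\}$$

is $\hat A(t)=S(t_0t,0,\dots,0)-pt_0t$, whose unique minimizer is $t=1$.

Append $K$ copies of $A$ to $G$, and call the resulting mapping $\mathcal G:R^2\to R^n$. Define the unit vector

$$w=\Big(-\theta\frac g{\|g\|},\ \sqrt{\frac{1-\theta^2}K},\dots,\sqrt{\frac{1-\theta^2}K}\Big).$$

Then

$$h(s,t):=s+w^T\hat{\mathcal G}(s,t)=h^*(s,t)+\sqrt{(1-\theta^2)K}\,\hat A(t).$$

By (10), $h$ exceeds $h(s_*,1)$ on the sides $s=0$ and $s=s_1$ of the rectangle $[0,s_1]\times[1-\eta,1+\eta]$. For large $K$, it also does so on the other two sides. Thus $h$ has a well.

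We now remove the repetitions. In each component of $\mathcal G$, move the coefficient pairs slightly along a circle containing them, so that they become distinct. Distinct points on a circle are vertices of their convex hull, so every piece becomes essential.

There are finitely many selections of indices, and the unit circle in the $(s,t)$-plane is compact. So for a small enough perturbation, any selection that is active at a nonzero point was already active at some nonzero point. The slope vectors at nonzero points therefore still have norm at most some $r'<\rho$. The well also persists.

Finally, choose a unit vector $e\perp w$ and set

$$E(x)=\mathcal G(w^Tx,\ \delta e^Tx).$$

For small $\delta>0$, the Lipschitz constant of $E$ is at most $r'+\delta\,\mathrm{Lip}(\mathcal G)\le\rho$. On $V=\mathrm{span}\{w,e\}$, the function $h_0(sw+te)=h(s,\delta t)$ has a well. Lemma 4 gives a mapping (8) satisfying (i) and (iii), and (4) with $\gamma=1$ gives (ii). $\square$

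Theorem 2 also shows that $c_N$ cannot be lowered in Lemma 3, since a smaller constant would raise the threshold in Theorem 1.

The dimension in Theorem 2 depends on $\kappa$, $N$ and $S$. For the entropy smoothing, two variables suffice if $N$ may grow. Moreover, the non-solution then attracts descent methods with short steps that use the parameter rule of [1]:

$$\mu_{k+1}=\begin{cases}\mu_k,&\|\nabla\Psi_{\mu_k}(x_{k+1})\|\ge m\mu_k,\\ m_1\mu_k,&\text{otherwise},\end{cases}\qquad m>0,\quad 0<m_1<1. \tag{11}$$

**Theorem 3.** Use the entropy smoothing, and let $\kappa>3+2\sqrt2$ and $n\ge2$.

(i) There is a mapping $F:R^n\to R^n$ with finitely many essential affine pieces and sector condition number at most $\kappa$, for which local minimizers of $\Psi_\mu$ converge to a non-solution $\bar x$ as $\mu\to0$.

(ii) For $n=2$, this mapping also has the following property. Given $m$ and $m_1$, there are $\delta_0,\delta_1,\bar\mu>0$ such that, if $\mu_0\le\bar\mu$ and $\|x_0-\bar x\|\le\delta_0\mu_0$, then every sequence satisfying (11) and

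$$\Psi_{\mu_k}(x_{k+1})\le\Psi_{\mu_k}(x_k),\qquad\|x_{k+1}-x_k\|\le\delta_1\mu_k \tag{12}$$

obeys $\|x_k-\bar x\|\le\delta_1\mu_k$ for all $k$.

**Proof** First let $n=2$. Put $w=(-1,1)^T/\sqrt2$, $s=w^Tx$ and $t=(x_1+x_2)/\sqrt2$. Define, with $N$ pieces in each component,

$$E_1=\max\{0,rs,\dots,rs\},\qquad E_2=\max\{\eta t,-\eta t,-rs,\dots,-rs\},\qquad r=\frac{\sqrt2\,(1+D)}{2-3/N}.$$

At nonzero points, the only slope vectors are $(r,0)$, $(0,0)$ and $(0,-r)$. Hence $E$ is $(r+\eta)$-Lipschitz. Since $\rho>1/\sqrt2$, we can choose $N>3$ large and $D\in(0,D_0)$ and $\eta>0$ small, so that $r+\eta<\rho$. We have

$$h_D=(1+D)s+\frac1{\sqrt2}\Big[\ln\big(2\cosh\eta t+(N-2)e^{-rs}\big)-\ln\big(1+(N-1)e^{rs}\big)\Big].$$

Differentiation in $(s,t)$ gives

$$\nabla h_D(0)=0,\qquad\nabla^2h_D(0)=\frac1{\sqrt2}\,\mathrm{diag}\Big(\frac{r^2(N-3)}{N^2},\ \frac{2\eta^2}N\Big).$$

Separate the repeated pieces as in Theorem 2. Then translate all coefficient pairs of each component by a common vector that restores their mean. The entropy weights at $0$ are equal, so $\nabla h_D(0)$ remains zero. For a small perturbation, the Hessian remains positive definite and $E$ remains $\rho$-Lipschitz. Lemma 4 now proves (i) for $n=2$. For $n>2$, add components $E_i=0$ with one piece each and take $V=R^2\times\{0\}$.

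For (ii), write $h=h_D$ and $H_\mu(z)=H_\mu(0,z)$, as in (9) with $V=R^2$ and $\varepsilon=\mu$. Then $\nabla H_\mu(z)=\nabla\Psi_\mu(\bar x+\mu z)$. By the chain rule, $H_\mu\to h$ and $\nabla H_\mu\to\nabla h$ uniformly on compact sets.

Choose $\delta_1$ so that $h$ is strongly convex on $\|z\|\le2\delta_1$, and define $\Delta>0$ by

$$3\Delta=\min_{\delta_1\le\|z\|\le2\delta_1}h(z)-h(0).$$

Choose $\delta_0\in(0,\delta_1)$ so that $h\le h(0)+\Delta$ on $\|z\|\le\delta_0$. Then choose $\bar\mu$ so that, for $\mu\le\bar\mu$,

$$|H_\mu-h|<\Delta\ \text{ on }\|z\|\le2\delta_1,\qquad \|\nabla H_\mu\|\ge m\mu\ \text{ on }m_1\delta_0\le\|z\|\le\delta_1 .$$

The set $W_\mu=\{z:\|z\|\le2\delta_1,\ H_\mu(z)<h(0)+2\Delta\}$ contains the closed ball of radius $\delta_0$ and lies in the ball of radius $\delta_1$.

We show by induction that $z_k=(x_k-\bar x)/\mu_k$ belongs to $W_{\mu_k}$. This holds for $k=0$. If it holds for $k$, then (12) puts $z'=(x_{k+1}-\bar x)/\mu_k$ in $W_{\mu_k}$. If the parameter is unchanged, then $z_{k+1}=z'$. If it is reduced, then (11) forces $\|z'\|<m_1\delta_0$, so $\|z_{k+1}\|<\delta_0$. In both cases $z_{k+1}\in W_{\mu_{k+1}}$. $\square$

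Since $\kappa_N>3+2\sqrt2$ for every $N$, Theorems 1 and 3 give the exact threshold $3+2\sqrt2$ for the entropy smoothing in each dimension $n\ge2$ when $N$ is unrestricted.

Part (ii) covers the method of [1] with its steps capped as in (12). For the uncapped method, we prove that the guarantee (5) does not imply convergence to a solution, but we make no claim about its basin of attraction.

## 3. Examples

Table 1 lists some values of the constants.

**Table 1.** The Lipschitz factor and the threshold for $N$ pieces.

| $N$ | $c_N$ | $\kappa_N$ |
|---|---|---|
| 2 | 1.1547 | 13.928 |
| 3 | 1.2247 | 9.899 |
| 4 | 1.2761 | 8.243 |
| 10 | 1.3682 | 6.432 |
| $\infty$ | 1.4142 | 5.828 |

**Example 1.** Theorem 1 applies beyond the $P_0$ condition on row selections. Consider Problem (1) with

$$F_i(x)=q_i+\tfrac25x_i+\tfrac35\max\{x_1,x_2\},\qquad i=1,2.$$

Selecting one piece from each component can produce the rows $(\frac25,\frac35)$ and $(\frac35,\frac25)$, whose determinant is $-\frac15$. However, $F(x)-x$ has Lipschitz constant $3\sqrt2/5<\sqrt3/2=1/c_2$. So Theorem 1 holds for any symmetric smooth maxima $S_1$ and $S_2$.

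**Example 2.** At a larger condition number, two absolute values in the plane defeat either smoothing of [1]. Let

$$G(s)=\big(2\sigma+|4\sigma|,\ -8\sigma+|\sigma|\big),\qquad\sigma=s/\sqrt{87}.$$

Its two slopes are $(6,-7)/\sqrt{87}$ and $(-2,-9)/\sqrt{87}$, both of norm $\sqrt{85/87}$. Let $g$ be the derivative $\hat G'(s)$ at $\sigma=\frac12$. For the square root smoothing,

$$87\|g\|^2=81+16/\sqrt5>88.$$

For the entropy smoothing,

$$87\|g\|^2=(2+4\tanh2)^2+(8-\tanh\tfrac12)^2>91.$$

In either case, take $w=-g/\|g\|$, $V=\mathrm{span}\{w\}$ and $E(x)=G(w^Tx)$. The function $s\mapsto h_0(sw)$ has a negative derivative at $\sigma=\frac12$ and tends to $+\infty$ with $s$, so it has a well. Lemma 4 gives a problem with sector condition number below $172$ for which local minimizers of $\Psi_\mu$ converge to a non-solution.

**Example 3.** Suppose we know only that a mapping of the form (2) is $\ell$-strongly monotone and $L$-Lipschitz. Then (4) holds with $\gamma=L^2/\ell$ and $\rho=\sqrt{1-\ell^2/L^2}$. So Theorem 1 applies if $N=2$ and $L/\ell\le2$, and it applies for every $N$ if $L/\ell\le\sqrt2$.

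In the other direction, the Jacobians in the planar construction of Theorem 3 can be made arbitrarily close to the matrices

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\1/2&1/2\end{pmatrix}.$$

Their norms are at most $(\sqrt{10}+\sqrt2)/4$, and the eigenvalues of their symmetric parts are at least $(3-\sqrt2)/4$. Thus the entropy smoothing already has spurious local minimizers for a problem with $L/\ell<2.9$.

## 4. Conclusions

We have found the exact dimension-free range of sector condition numbers in which the conclusion of [1] guarantees that cluster points solve a max-type complementarity problem. The range depends only on the number of pieces. Both smoothings used in [1] attain it, and no other smooth maximum applied with a common width enlarges it.

Two questions remain open. The first is the threshold when both $n$ and $N$ are fixed. The second is the threshold in terms of the ratio $L/\ell$, which by Example 3 lies between $\sqrt2$ and $2.9$ for the entropy smoothing with $N$ unrestricted.
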